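# Spherical-radial decomposition removes the curse of dimensionality from the continuous stochastic gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous Stochastic Gradient (CSG) method integrates a nearest neighbor model of past samples. Such a model needs exponentially many samples in the stochastic dimension $m$ to become accurate. We ask whether the method inherits this defect when it is combined with the Spherical-Radial Decomposition (SRD). For exact integration weights and bounded integrands that are Lipschitz in the mean with respect to the design, it does not. The errors of the model cancel on the sphere, even along adaptively chosen designs. With a suitable step size and metric, the method finds an $\varepsilon$-stationary point of the penalized chance-constrained problem in $\tilde O(D\varepsilon^{-4})$ iterations, where $D$ is the design dimension. Apart from the constants of the problem, $m$ enters only logarithmically. The decomposition is essential: without it, CSG with exact weights can assign probability 99% to a ball of probability below 1% for exponentially many samples.

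*2020 Mathematics Subject Classification.* 90C15, 90C26, 65C05.

*Key words and phrases.* Chance constraints, continuous stochastic gradient, spherical-radial decomposition, high dimension.

## 1 Introduction

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, $m\ge3$, and let $\mathcal X\subset\mathbb R^D$ be compact and convex. Our subject is the chance-constrained problem

$$\min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P\big(g(x,\zeta)\le0\big)\ge p. \tag{P}$$

Bernhard et al. [3] solve a penalized version of (P) by applying the CSG method [12] to the SRD representation of $\varphi$. Their purpose in using SRD is to avoid the smoothing required in [4]. They recommend the method when evaluations are expensive and the stochastic dimension is sufficiently small.

The restriction on the dimension reflects the available theory. The proofs in [3, 8] and the error estimate in [9] require every point of the integration domain to be close to a stored sample. On the unit sphere of $\mathbb R^m$, even distance one requires at least $e^{m/8}$ samples. Accordingly, [8, Section 1.3] lists the dependence on the dimension among the limitations of CSG.

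This raises the following question. *Does the combination of CSG and SRD really need its samples to fill the sphere?*

We show that it does not, for exact integration weights and bounded integrands that are Lipschitz in the mean with respect to the design.

1. The errors of the nearest neighbor model cancel. What remains is a Monte Carlo error, governed by the number of stored designs within a certain *bandwidth* of the current one (Theorem 4.1).
2. Reusing old designs causes an error of the order of the bandwidth, up to a logarithm and the recent displacement of the iterates. This term cannot be removed (Propositions 4.1 and 4.2). For a fixed metric and $N$ samples, the bandwidth is $O(1/\log N)$ in every dimension. It is of order $(m\log N)^{-1/2}$ for $m\ge\log N$, so it eventually *shrinks* as $m$ grows.
3. With a tuned step size and metric, $\tilde O(D\varepsilon^{-4})$ iterations suffice for $\varepsilon$-stationarity of the penalized problem (Theorem 4.2 and Corollary 4.1). The bound is polynomial in $m$ for translates of an arbitrary convex body that keep the mean of $\zeta$ a fixed distance inside (Section 5).
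4. Without SRD, CSG with exact weights can remain at a grossly infeasible point for exponentially many evaluations. This already happens for the ball constraint of [3] (Section 3).

The closest earlier work is by Geiersbach, Pflug and Uihlein [6]. They suggest spatial cancellation as an explanation for the observed speed of CSG, and they stress that it is not established and does not hold in general. They therefore modify the estimator and obtain optimal rates for strongly convex expected-value problems with jointly Lipschitz gradient samples. Leluc et al. [10] analyze a related correction for a fixed integrand. We prove cancellation on the sphere for the unmodified estimator, with no continuity in the direction. For a fixed integrand, unbiasedness of Voronoi weights on the sphere is an elementary consequence of symmetry. The difficulty in CSG is that the designs, and hence the weights, depend on the previous samples.

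To our knowledge, no earlier complexity bound for CSG is polynomial in $m$. The exponent of $\varepsilon$ agrees with that of the method of [7] for nested problems, and with the lower bound for general bounded-variance oracles [1]. We do not claim that CSG improves on such methods.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\tilde O$ also hides powers of logarithms of the data. All norms of vectors are Euclidean.

## 2 Basic components

### 2.1 Spherical-radial decomposition

Let $\mu$ be the uniform distribution on $\mathbb S:=\mathbb S^{m-1}$, and let $\chi_m$ be a chi-distributed variable with $m$ degrees of freedom. SRD is the representation

$$\varphi(x)=\int_{\mathbb S}\phi(x,v)\,\mu(dv),\qquad \phi(x,v):=\mathbb P\big(g(x,\chi_m v)\le0\big).$$

Under suitable conditions, $\nabla\varphi$ is the integral of $\nabla_x\phi$, see [15]. We treat values and gradients together by writing

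$$f:=(\phi,\nabla_x\phi),\qquad F(x):=\int f(x,v)\,\mu(dv).$$

### 2.2 Continuous stochastic gradient method

In iteration $k$, the method draws a direction $v_k$ and evaluates $f(x_k,v_k)$. Given a *metric weight* $c>0$ as in [8, Section 3.5], let $\kappa_k(y)$ be the smallest index $j\le k$ that minimizes

$$\|x_k-x_j\|+c\,\|y-v_j\|.$$

The estimate with exact integration weights is

$$\hat F_k=(\hat J_k,\hat G_k):=\int_{\mathbb S}f\big(x_{\kappa_k(y)},v_{\kappa_k(y)}\big)\,\mu(dy).$$

For a penalty parameter $\lambda>0$, the function to be minimized is

$$\Psi(x):=g_0(x)+\tfrac\lambda2\big(p-\varphi(x)\big)_+^2 .$$

With a step size $\tau>0$ and the projection $\mathcal P_{\mathcal X}$ onto $\mathcal X$, the iteration reads

$$x_{k+1}=\mathcal P_{\mathcal X}(x_k-\tau d_k),\qquad d_k:=\nabla g_0(x_k)-\lambda(p-\hat J_k)_+\hat G_k. \tag{1}$$

### 2.3 The bandwidth of the combined method

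The cap measure $Q(r):=\mu\{y:\|y-v\|\le r\}$ does not depend on $v\in\mathbb S$. For an integer $N\ge2$, define $r_N$, $\beta_N$ and the bandwidth $h$ by

$$Q(r_N)=\frac1N,\qquad \beta_N:=\frac{Q'(r_N)}{Q(r_N)},\qquad h:=\frac c{\beta_N}.$$

Thus $r_N$ is the typical distance to the nearest of $N$ directions, while $1/\beta_N$ is the scale of its fluctuations. In high dimension the first is close to $\sqrt2$ and the second is small. Only the second will matter.

**Lemma 2.1.** *We have $Q'\le\sqrt m$. For $r\in\mathbb R$ and $s\ge0$:*

(a) $Q(r+1/\beta_N)\le e\max\{Q(r),1/N\}$;

(b) $(1-s)/N\le Q(r_N-s/\beta_N)\le e^{-s}/N$;

(c) $\big(1-Q(r_N+s/\beta_N)\big)^N\le e^{-s}$;

(d) $\beta_N\asymp N^{1/(m-1)}\sqrt{m\min\{m,\log N\}}$.

*Proof.* On $(0,2)$,

$$Q'(r)=c_m r^{m-2}(1-r^2/4)^{(m-3)/2},\qquad c_m\asymp\sqrt m,\quad c_m\le\tfrac12\sqrt m .$$

Since $r^2(1-r^2/4)\le1$, we get $Q'\le\sqrt m$. The density $Q'$ is log-concave, hence so are $Q$ and $1-Q$, see [2]. The tangent lines of $\log Q$ and $\log(1-Q)$ at $r_N$ give the upper bound in (b) and assertion (c). The slope of $\log Q$ beyond $r_N$ is at most $\beta_N$, which gives (a). The lower bound in (b) holds because $Q$ is convex on $(-\infty,\sqrt2\,]$ and $r_N\le\sqrt2$.

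For (d), put $t:=1-r_N^2/2\in[0,1)$. The cap estimate [5, Lemma 2.1] yields

$$\frac1N=Q(r_N)\asymp\frac{(1-t^2)^{(m-1)/2}}{1+t\sqrt m}. \tag{2}$$

Hence $r_N\asymp(1-t^2)^{1/2}\asymp N^{-1/(m-1)}$ and $\beta_N\asymp\sqrt m\,(1+t\sqrt m)N^{1/(m-1)}$. Using $1-t^2\le e^{-t^2}$ in (2) gives $mt^2\lesssim\log N$. If $t\le1/2$, then $1-t^2\ge e^{-2t^2}$ gives $\log N\lesssim1+mt^2$. If $t>1/2$, then $1+t\sqrt m\asymp\sqrt m$. In both cases $1+t\sqrt m\asymp\sqrt{\min\{m,\log N\}}$. □

By (d), $h/c$ has order $m^{-1}N^{-1/(m-1)}$ for $m\le\log N$ and order $(m\log N)^{-1/2}$ for $m\ge\log N$. Up to constants, it is largest at $m\asymp\log N$. We also note that

$$\max\big\{\log N,\sqrt{m\log N}\big\}\lesssim\beta_N\lesssim\sqrt N+\sqrt{m\log N}. \tag{3}$$

## 3 An analytic model problem without SRD

We first examine CSG applied directly to Gaussian samples $\zeta_1,\zeta_2,\dots$. At a fixed design, the exact weight of $\zeta_j$ is the Gaussian measure of its Voronoi cell. In high dimension, points of unusually small norm have disproportionately large cells. This effect is known in data analysis as *hubness* [14]. For a chance constraint it has the following consequence.

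**Proposition 3.1.** *(Failure without SRD) For $z\ge1$ and $\varepsilon\in(0,1)$, there are $n_0$, $m_0$ and $a>0$ with the following property. Let $m\ge m_0$, $\|x\|^2\le z\sqrt m$ and $R^2\ge m-z\sqrt m$. With probability at least $1-\varepsilon$, simultaneously for all $n_0\le n\le e^{am}$, the Voronoi cells of those points among $\zeta_1,\dots,\zeta_n$ that satisfy $\|\zeta_j-x\|>R$ have total Gaussian measure at most $\varepsilon$.*

*Proof.* Call $\zeta$ *outer* if $\|\zeta-x\|>R$. Fix $y$ with $0<b:=\|y-x\|\le2\sqrt m$. For large $m$, this excludes a set of Gaussian measure at most $e^{-m/4}$. Let $\zeta'$ be the coordinate of $\zeta$ in the direction $y-x$, and let $\zeta^\perp$ be the orthogonal component. Up to a term independent of $\zeta$, the quantity $\|\zeta-y\|^2$ equals

$$S(\zeta):=\|\zeta-x\|^2-2b\zeta'.$$

For $240z\le s\le\sqrt m/640$, consider

$$A_s:=\Big\{\zeta:\ s\le\zeta'\le s+1,\ \ \langle\zeta^\perp,x\rangle\ge0,\ \ \|\zeta^\perp\|^2\le m-1-\tfrac s{16}\sqrt{m-1}\Big\}.$$

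On $A_s$ we have

$$\|\zeta-x\|^2\le\|\zeta^\perp\|^2+2\zeta'^2+2\|x\|^2\le m-\tfrac s{16}\sqrt{m-1}+8s^2+2z\sqrt m\le R^2-\tfrac s{32}\sqrt m .$$

So $S\le R^2-s\sqrt m/32-2bs$ on $A_s$, whereas an outer point has $S>R^2-2b\zeta'$. An outer point can therefore be at least as close to $y$ as some point of $A_s$ only if

$$\zeta'>s\,(1+1/128). \tag{4}$$

This event has probability at most $\exp(-130s^2/256)$.

Next, let $l=m-1$, $0\le u\le\sqrt l/2$ and $\vartheta=1-u/\sqrt l$. A change of variables gives

$$\mathbb P(\chi_l^2\le\vartheta l)=\vartheta^{l/2}\,\mathbb E\big[e^{(1-\vartheta)\chi_l^2/2};\ \chi^2_l\le l\big]\gtrsim e^{-u^2/2-u/2}.$$

Here we restricted the expectation to $\chi_l^2\ge l-\sqrt l$ and used $\log\vartheta\ge-(1-\vartheta)-(1-\vartheta)^2$. Take $u=s/16$. By independence of $\zeta'$ and $\zeta^\perp$ and by symmetry,

$$\mathbb P(A_s)\gtrsim\exp\big(-(s+1)^2/2-s^2/512-s/32\big).$$

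Thus $\mathbb P(A_s)\ge\exp(-129s^2/256)$ once $s$ exceeds an absolute constant.

For an integer $i$, choose $s$ by $\exp(129s^2/256)=2^i/i$. This is admissible for $i_0\le i\le a'm$, with $i_0$ large and $a'>0$ small. Except with probability

$$e^{-i}+2^{i+1}(i2^{-i})^{130/129},$$

one of the first $2^i$ samples lies in $A_s$ and no outer sample among the first $2^{i+1}$ satisfies (4). In that case, the nearest neighbor of $y$ is not outer for any $n\in[2^i,2^{i+1}]$.

For large $i_0$, these probabilities sum to at most $\varepsilon^2/2$. By Fubini's theorem, the set of all $y$ whose nearest neighbor is outer for some $n\in[2^{i_0},2^{a'm}]$ has expected measure at most $\varepsilon^2/2+e^{-m/4}\le\varepsilon^2$. Markov's inequality completes the proof. □

We apply this to an instance of the ball problem in [3, Section 3.1]:

$$\min\Big\{\sum_{i=1}^m x_i:\ \|x\|^2\le8\sqrt m,\ \ \mathbb P\big(\|\zeta-x\|^2\le m+4\sqrt m\big)\ge0.9\Big\}. \tag{5}$$

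Let $x^\circ$ minimize the objective over $\mathcal X=\{\|x\|^2\le8\sqrt m\}$, and let $\Phi$ be the standard normal distribution function. By the central limit theorem, as $m\to\infty$,

$$\varphi(0)\to\Phi(2\sqrt2)>0.99,\qquad \varphi(x^\circ)\to\Phi(-2\sqrt2)<0.01 .$$

Start CSG without SRD at $x^\circ$, with exact weights and batch size at least $n_0$. As integrand, use any nonnegative smoothing of the indicator that equals one on the ball. Apply Proposition 3.1 with $z=8$ and $\varepsilon=0.01$. With probability at least $0.99$, we have $\hat J_k\ge0.99$ during the first $e^{am}$ evaluations. The penalty never becomes active and the iterate never moves, whatever the step sizes, the metric weight and $\lambda$.

With batch size one, the same stalling has a probability bounded below independently of $m$. To see this, condition on the first $n_0$ samples lying in the ball. This only improves both probability estimates in the proof, since $A_s$ is contained in the ball.

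For $\lambda=m$, the point $x^\circ$ is far from stationary. Indeed, $\varphi$ is log-concave [13], so

$$\langle\nabla\varphi(x^\circ),-x^\circ\rangle\ge\varphi(x^\circ)\log\big(\varphi(0)/\varphi(x^\circ)\big)\gtrsim1 .$$

The derivative of $\Psi$ at $x^\circ$ in the unit direction towards the origin is thus at most $\sqrt m-c_1m^{3/4}$, with an absolute constant $c_1>0$.

## 4 CSG convergence theory for large stochastic dimension

We return to the sphere. No regularity of $f$ in the direction is required.

**Assumption 1.** *(Regularity of $f$) The map $f:\mathcal X\times\mathbb S\to\mathbb R^{D+1}$ is Borel with $\|f\|\le B$. Its mean $F$ is $L$-Lipschitz, and*

$$\int\|f(x,v)-f(x',v)\|\,\mu(dv)\le L_1\|x-x'\|\qquad(x,x'\in\mathcal X).$$

**Assumption 2.** *(Sampling) There is a filtration $(\mathcal F_k)$ such that $x_k$ is $\mathcal F_{k-1}$-measurable, while $v_k\sim\mu$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$.*

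The iteration (1) with a deterministic starting point satisfies Assumption 2. Fix integers $2\le N\le n$ and the bandwidth $h=c/\beta_N$. Put

$$M_k:=\min\big\{N,\ \#\{j\le k:\|x_k-x_j\|\le h\}\big\},$$

$$\Lambda:=\log\Big(nm\big(2+\operatorname{diam}(\mathcal X)(1/c+L_1/B)\big)\Big).$$

In the bounds below, $L_1$ enters only through $\Lambda$, and $m$ only through $\Lambda$ and $h$. We have not optimized the powers of $\Lambda$.

### 4.1 Cancellation of the nearest neighbor errors

**Theorem 4.1.** *(Cancellation) Under Assumptions 1 and 2, with probability at least $1-1/n$, for all $k\le n$,*

$$\Big\|\hat F_k-\int F\big(x_{\kappa_k(y)}\big)\,\mu(dy)\Big\|\lesssim B\,\Lambda^{7/2}\sqrt{D/M_k}.$$

The idea is to freeze the query design and insert the samples one at a time. Each sample changes the relevant part of the model on a small cap. By symmetry, every direction has the same chance of lying in this cap, so the earlier errors are damped at a rate that does not depend on their location.

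*Proof.* **Step 1: Discretization.** Take a $\frac12$-net of the unit sphere of $\mathbb R^{D+1}$ with at most $5^{D+1}$ points. It suffices to bound $\int\xi_{\kappa_k(y)}\,\mu(dy)$ for each point $u$ of the net, where

$$\xi(x,v):=\frac{\langle u,f(x,v)-F(x)\rangle}{2B},\qquad \xi_j:=\xi(x_j,v_j).$$

We have $|\xi|\le1$ and $\int\xi(x,\cdot)\,d\mu=0$.

Let $\eta:=1/(8n^2\sqrt m)$. Choose a set $Z\subset\mathcal X$ with $\log|Z|\lesssim D\Lambda$ and a Borel map $x\mapsto[x]\in Z$ with $\|x-[x]\|\le\eta\min\{c,B/L_1\}$. Then

$$\|\xi(x,\cdot)-\xi([x],\cdot)\|_{L^1(\mu)}\le\eta .$$

For each fixed $z\in Z$, define the integers

$$a_j:=\Big\lfloor\frac{\|z-x_j\|}{c\eta}\Big\rfloor,\qquad \varrho(y,v):=\Big\lfloor\frac{\|y-v\|}{\eta}\Big\rfloor,\qquad T_j(y):=a_j+\varrho(y,v_j).$$

They lie in $[0,s_{\max}]$, where $s_{\max}:=\lfloor(\operatorname{diam}(\mathcal X)/c+2)/\eta\rfloor$. Let $\underline T_j(y):=\min_{i\le j}T_i(y)$, with $\underline T_0=\infty$, and let $I_j(y)$ be the smallest minimizing index. Put

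$$\pi_i:=Q((i+1)\eta)-Q(i\eta)\le\frac1{8n^2},\qquad q_j(s):=Q\big((s-a_j+1)\eta\big).$$

The numbers $q_j(s)$ are $\mathcal F_{j-1}$-measurable. Rotational invariance gives the two identities on which the proof rests:

$$\mu\{T_j\le s\}=q_j(s),\qquad \mathbb P\big(T_j(y)\le s\mid\mathcal F_{j-1}\big)=q_j(s)\quad\text{for every }y. \tag{6}$$

For $z'\in Z$ and $\pi_i>0$, define

$$\psi_{z',i}(y):=\frac1{\pi_i}\int\xi(z',v)\,\mathbf 1\{\varrho(y,v)=i\}\,\mu(dv).$$

Again by invariance, $|\psi_{z',i}|\le1$ and $\int\psi_{z',i}\,d\mu=0$.

**Step 2: A family of martingales.** Let $0\le s\le s_{\max}$, and let $\psi$ be the constant $1$ or one of the functions $\psi_{z',i}$. Consider

$$V_j^\psi(s):=\int\psi\,\mathbf 1\{\underline T_j>s\}\,d\mu,\qquad W_j(s):=\int\xi_{I_j}\mathbf 1\{\underline T_j\le s\}\,d\mu,$$

$$Y_j(s):=\sum_{i\le j}\mu\big\{T_i\le s,\ |T_i-\underline T_{i-1}|\le3\big\},$$

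with $W_0=Y_0=0$. In step $j$, the integrands change only on $\{T_j\le s\}$. By (6), each process changes by at most $2q_j(s)$. The martingale part $A_j$ of its Doob decomposition therefore has increments bounded by $4q_j(s)$.

For $\alpha>0$, Hoeffding's lemma shows that $\exp\big(\pm\alpha A_j-8\alpha^2\sum_{i\le j}q_i(s)^2\big)$ are supermartingales. By the maximal inequality, except with probability $2e^{-\ell}$,

$$|A_j|\le8\alpha\sum_{i\le j}q_i(s)^2+\frac\ell\alpha\qquad\text{for all }j\le n. \tag{7}$$

Put $\Gamma:=1+\log n$. We take a union bound over $u$, $z$, $s$, all these processes, and $\alpha=\sqrt{\ell M}/\Gamma$ for $M=1,\dots,N$. The logarithm of the number of choices is $\lesssim D\Lambda$. Hence, for a suitable $\ell\asymp D\Lambda$ with $\ell\ge1$, all inequalities (7) hold with probability at least $1-1/n$. The rest of the proof is deterministic on this event.

**Step 3: Choice of the level.** Fix $k\le n$, and take $z=[x_k]$ and $M=M_k$. If $k\le\Gamma$, then $M\lesssim\Lambda$ and the claim is trivial. Otherwise, let $t$ be the largest integer with $\sum_{j\le k}q_j(t)\le\Gamma$. Raising the level by one adds at most $1/(8n)$ to this sum. Thus

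$$\sum_{j\le k}q_j(t-3)\ge\log n, \tag{8}$$

and in particular $3\le t<s_{\max}$.

At least $M$ indices $j\le k$ satisfy $a_j\eta\le1/\beta_N+\eta$. Therefore $Q(t\eta-1/\beta_N)\le\Gamma/M$. Since $M\le N$, Lemma 2.1(a) gives $Q(t\eta)\le e\Gamma/M$. Consequently, for *every* $j\le k$,

$$q_j(t)\le Q((t+1)\eta)\le3\Gamma/M .$$

It follows that $\sum_{j\le k}q_j(s)^2\le3\Gamma^2/M$ for $s\le t$. By (7), all martingale parts at times $j\le k$ and levels $s\le t$ are bounded in absolute value by

$$\theta:=25\,\Gamma\sqrt{\ell/M}\ \ge\ 1/n.$$

**Step 4: The directions above a given level.** We use an algebraic identity. If $w_j=(1-q_j)w_{j-1}+A_j-A_{j-1}$ with $A_0=0$, then summation by parts gives

$$w_k=\Pi_{0,k}w_0+A_k-\sum_{j=1}^{k-1}q_{j+1}\Pi_{j+1,k}A_j,\qquad \Pi_{j,k}:=\prod_{i=j+1}^k(1-q_i). \tag{9}$$

For $q_i\in[0,1]$, the coefficients $q_{j+1}\Pi_{j+1,k}$ are nonnegative and sum to at most one.

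By (6), $\mathbb E[V^\psi_j(s)\mid\mathcal F_{j-1}]=(1-q_j(s))V^\psi_{j-1}(s)$. So (9) applies, with $A_j$ the martingale part of $V_j^\psi(s)$. For $\psi=\psi_{z',i}$ the initial value is zero, and for $\psi=1$ we use (8). We obtain

$$\big|V_j^{\psi_{z',i}}(s)\big|\le2\theta\quad(j\le k,\ s\le t),\qquad \mu\{\underline T_k>t-3\}\le\frac1n+2\theta\le3\theta. \tag{10}$$

**Step 5: The signed error.** Let $w_j(s):=W_j(s)-W_j(s-1)$, with $W_j(-1)=0$. A direction at level $s$ keeps its old index exactly when $T_j\ge s$. It receives the new index at level $s$ exactly when $T_j=s<\underline T_{j-1}$. By (6),

$$\mathbb E[w_j(s)\mid\mathcal F_{j-1}]=\big(1-q_j(s-1)\big)w_{j-1}(s)+b_j(s),$$

where

$$b_j(s):=\iint\xi(x_j,v)\,\mathbf 1\{\varrho(y,v)=s-a_j\}\,\mathbf 1\{\underline T_{j-1}(y)>s\}\,\mu(dv)\,\mu(dy).$$

Replacing $x_j$ by $[x_j]$ in the first factor turns $b_j(s)$ into $\pi_{s-a_j}V^\psi_{j-1}(s)$ with $\psi=\psi_{[x_j],s-a_j}$, or into zero if $\pi_{s-a_j}=0$. The absolute errors of this replacement, summed over $s$, are at most $\eta$. Hence (10) gives

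$$\sum_{j\le k}\sum_{s\le t}|b_j(s)|\le2\theta\sum_{j\le k}q_j(t)+n\eta\le3\theta\Gamma .$$

Define

$$U_j(s):=\sum_{i\le j}\Big(w_i(s)-\big(1-q_i(s-1)\big)w_{i-1}(s)\Big).$$

Then $\sum_{s'\le s}U_j(s')$ equals the martingale part of $W_j(s)$ plus $\sum_{i\le j}\sum_{s'\le s}b_i(s')$. Therefore

$$\Big|\sum_{s'\le s}U_j(s')\Big|\le4\theta\Gamma\qquad(j\le k,\ s\le t). \tag{11}$$

Applying (9) at each level and summing over the levels, we find

$$W_k(t-3)=\sum_{s\le t-3}U_k(s)-\sum_{j=1}^{k-1}\ \sum_{s\le t-3}\Big[q_{j+1}(s-1)\prod_{i=j+2}^k\big(1-q_i(s-1)\big)\Big]U_j(s).$$

As a function of $s$, the bracket is the product of a nondecreasing function with values in $[0,q_{j+1}(t)]$ and a nonincreasing function with values in $[0,1]$. Its supremum plus its total variation is at most $3q_{j+1}(t)$. Summation by parts in $s$ and (11) yield

$$|W_k(t-3)|\le(1+3\Gamma)\,4\theta\Gamma\le16\,\theta\Gamma^2. \tag{12}$$

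**Step 6: Removal of the rounding.** The exact score $T_j^*(y):=\big(\|x_k-x_j\|/c+\|y-v_j\|\big)/\eta$ satisfies $T_j-1\le T_j^*<T_j+3$. Hence $T_{\kappa_k(y)}(y)\le\underline T_k(y)+3$.

Suppose that $\kappa_k(y)\ne I_k(y)$ and $\underline T_k(y)\le t-3$. Let $j$ be the larger of the two indices. Then both $T_j(y)$ and $\underline T_{j-1}(y)$ lie in $[\underline T_k(y),\underline T_k(y)+3]$. The set of such $y$ therefore has measure at most $Y_k(t)$.

Each increment of $Y_j(t)$ has conditional mean at most $7\max_i\pi_i$. Thus $Y_k(t)\le7/(8n)+\theta\le2\theta$. Together with (10) and (12), this gives

$$\Big|\int\xi_{\kappa_k(y)}\,\mu(dy)\Big|\le16\theta\Gamma^2+4\theta+3\theta\lesssim\Lambda^{7/2}\sqrt{D/M}. \qquad\square$$

### 4.2 The approximation error

It remains to estimate the error caused by evaluating $F$ at old designs. Let

$$s_k:=\max\big\{\|x_k-x_j\|:\ \max\{1,k-N+1\}\le j\le k\big\}.$$

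**Proposition 4.1.** *(Approximation result) Under Assumptions 1 and 2, for all $k\le n$,*

$$\mathbb E\|\hat F_k-F(x_k)\|^2\lesssim B^2D\Lambda^7\,\mathbb E\frac1{M_k}+L^2\,\mathbb Es_k^2+L^2h^2\log^2\frac{en}N .$$

*Proof.* The exceptional event of Theorem 4.1 contributes $\lesssim B^2/n\le B^2\,\mathbb E[1/M_k]$. By that theorem and Jensen's inequality, it suffices to bound $\mathbb E\|x_k-x_{\kappa_k(y)}\|^2$ for each fixed $y$. For $k\le N$, this distance is at most $s_k$. For $k>N$, let

$$R':=\min_{k-N<j\le k}\|y-v_j\|,\qquad R'':=\min_{j\le k}\|y-v_j\|.$$

Comparing $\kappa_k(y)$ with the index that attains $R'$ gives

$$\|x_k-x_{\kappa_k(y)}\|\le s_k+c\,(R'-R'').$$

The variables $R'$ and $R''$ depend only on the independent directions. By Lemma 2.1(b) and (c),

$$\mathbb P\Big(R'>r_N+\frac s{\beta_N}\Big)\le e^{-s},\qquad \mathbb P\Big(R''<r_N-\frac{s+\log(n/N)}{\beta_N}\Big)\le e^{-s}.$$

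Hence $c^2\,\mathbb E(R'-R'')^2\lesssim h^2\log^2(en/N)$. □

The bandwidth term cannot be omitted, in any dimension.

**Proposition 4.2.** *(Sharpness of the bandwidth) Let $h\le1$, $\mathcal X=[0,1]$ and $\phi(x,v)=x$. Let $x_j=h/2$ for $j\le N$ and $x_j=0$ for $N<j\le2N$. Then $s_{2N}=0$ and $M_{2N}=N$, but*

$$\mathbb E\big[\hat J_{2N}-\varphi(x_{2N})\big]\ge h/25 .$$

*Proof.* The error equals $\frac h2\,\mu\{\kappa_{2N}\le N\}$. Fix $y$. We have $\kappa_{2N}(y)\le N$ if the last $N$ directions all have distance more than $r_N$ from $y$, and one of the first $N$ has distance at most $r_N-1/(2\beta_N)$. By Lemma 2.1(b), this happens with probability at least

$$(1-1/N)^N\big(1-e^{-1/2}\big)\ge\tfrac14\big(1-e^{-1/2}\big)>\tfrac2{25}. \qquad\square$$

### 4.3 Complexity of the iteration

**Assumption 3.** *(The penalized problem) We have $0\le\phi\le1$, $F=(\varphi,\nabla\varphi)$ and $\|\nabla\varphi\|\le L$ on $\mathcal X$. The gradient of $g_0$ is $L_0$-Lipschitz. The starting point is deterministic, and $\Psi(x_1)-\min_{\mathcal X}\Psi\le\Delta$.*

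Put $\omega:=\lambda(1+L)$ and $H:=L_0+\omega L$. Since $(p-\hat J_k)_+\le1$,

$$\|d_k-\nabla\Psi(x_k)\|\le e_k:=\omega\|\hat F_k-F(x_k)\|.$$

The same estimate shows that $\nabla\Psi$ is $H$-Lipschitz. We measure stationarity by

$$\mathcal G(x):=\big\|x-\mathcal P_{\mathcal X}(x-\tau\nabla\Psi(x))\big\|/\tau .$$

**Theorem 4.2.** *(Convergence of the iteration) There is an absolute constant $c_0\in(0,1]$ with the following property. Under Assumptions 1–3, let $2\le N\le n$, $\tau=c_0/(HN)$ and $\nu:=\omega^2B^2D\Lambda^8$. Then the iteration (1) satisfies*

$$\frac1n\sum_{k=1}^n\mathbb E\big[\mathcal G(x_k)^2+e_k^2\big]\lesssim\frac{H\Delta N}n+H^2h^2\log^2\frac{en}N+\Big(\frac\nu{NHh}\Big)^2. \tag{13}$$

*Proof.* Let $\gamma_k:=\|x_{k+1}-x_k\|/\tau$. Denote by $\bar\gamma$ and $\bar e$ the averages over $k\le n$ of $\mathbb E\gamma_k^2$ and $\mathbb Ee_k^2$. Both are finite. Nonexpansiveness of the projection gives $\mathcal G(x_k)\le\gamma_k+e_k$, so it suffices to bound $\bar\gamma+\bar e$.

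The projection inequality, the descent lemma and $H\tau\le1/2$ give

$$\Psi(x_{k+1})-\Psi(x_k)\le-\tau\gamma_k^2+\tau e_k\gamma_k+\tfrac12H\tau^2\gamma_k^2\le-\tfrac\tau4\gamma_k^2+\tfrac\tau2e_k^2 .$$

Summing over $k$, we obtain

$$\bar\gamma\le\frac{4\Delta}{n\tau}+2\bar e. \tag{14}$$

We now bound $s_k$ and $M_k$ by the step lengths. As in the analysis of delayed gradient methods [11], the Cauchy–Schwarz inequality gives

$$\sum_ks_k^2\le\tau^2N^2\sum_k\gamma_k^2 .$$

Next, divide $1,\dots,n$ greedily into consecutive blocks, each with at most $N$ elements and with path length at most $h$. Every block but the last either has $N$ elements or has path length more than $h$ when the following step is included. So there are at most $2n/N+(\tau/h)\sum_k\gamma_k$ blocks. The $i$-th element $k$ of a block satisfies $M_k\ge i$. Hence

$$\sum_{k\le n}\frac1{M_k}\le(1+\log N)\Big(\frac{2n}N+\frac\tau h\sum_{k\le n}\gamma_k\Big).$$

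Insert both bounds into Proposition 4.1 and use $\omega L\le H$. With an absolute constant $C$,

$$\bar e\le C\Big(\frac\nu N+\frac{\nu}{NHh}\sqrt{\bar\gamma}+c_0^2\,\bar\gamma+H^2h^2\log^2\frac{en}N\Big).$$

Choose $c_0$ with $Cc_0^2\le1/8$. Apply Young's inequality to the second term, and use $\nu/N\le H^2h^2+(\nu/(NHh))^2$. For another absolute constant $C'$, this gives

$$\bar e\le\frac{\bar\gamma}4+C'\Big(H^2h^2\log^2\frac{en}N+\Big(\frac\nu{NHh}\Big)^2\Big).$$

Combining this with (14) proves (13). □

**Corollary 4.1.** *Let Assumptions 1–3 hold, and choose $\tau$ as in Theorem 4.2.*

(a) *(Tuned metric) Let $0<\varepsilon^2\le\min\{H\Delta,\omega^2B^2D/2\}$, and put*

$$N=\lceil\omega^2B^2D/\varepsilon^2\rceil,\qquad c=\varepsilon\beta_N/H,\qquad n=N\lceil H\Delta/\varepsilon^2\rceil .$$

*Then the left-hand side of (13) is $\lesssim\Lambda^{16}\varepsilon^2$. Consequently, after*

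$$\tilde O\big(H\Delta\,\omega^2B^2D\,\varepsilon^{-4}\big)$$

*evaluations of $f$, a uniformly chosen iterate is $\varepsilon$-stationary in mean square.*

(b) *(Standard metric) Let $c=1$, and fix $\mathcal X,B,L,L_0,L_1,\lambda,\Delta$. Put $b:=\max\{\log n,\sqrt{m\log n}\}$ and $N=\lceil n/b^2\rceil$. As $n\to\infty$, the left-hand side of (13) is $O(b^{-2}\log^2b)$, uniformly for $3\le m\le n^{1/4}$.*

*Proof.* In (a), we have $Hh=\varepsilon$, and the bound follows by substitution. Since $1/c\lesssim H/\varepsilon$, the quantity $\Lambda$ is logarithmic in the data. Reducing $\varepsilon$ by a polylogarithmic factor gives the last assertion.

In (b), we have $N\ge n^{3/4}/\log n$ for large $n$. So (3) gives $b\lesssim\beta_N\lesssim\sqrt N$. The three terms in (13) are $O(b^{-2})$, $O(b^{-2}\log^2b)$ and $O(\Lambda^{16}/N)=o(b^{-2})$. □

Thus, even for $c=1$, the root mean square error is $O(\log\log n/\log n)$ uniformly over this range of dimensions. The guarantee improves once $m$ exceeds $\log n$.

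**Remark 4.1.** No Voronoi diagram has to be computed. In each iteration, the integral defining $\hat F_k$ may be replaced by an average over $N$ fresh uniform directions $y$. This requires no evaluation of $f$, and it adds at most $B^2/N\le B^2/M_k$ to the conditional mean square error. Assumption 2 still holds once these directions are included in the filtration. Proposition 4.1, Theorem 4.2 and Corollary 4.1 therefore remain valid. The cost of each iteration is polynomial in $n$, $m$ and $D$.

## 5 Application to translated convex bodies

Let $\mathcal C\subset\mathbb R^m$ be a convex body, let $D=m$, and let $\varphi(x)=\mathbb P(\zeta\in x+\mathcal C)$. This includes the ball and box constraints of [3]. We assume that, for some $\sigma>0$,

$$\{\|\zeta\|\le\sigma\}\subset x+\mathcal C\qquad\text{for all }x\in\mathcal X. \tag{15}$$

The designs with this property form a compact convex set. For $p>1/2$ and $\sigma\le\Phi^{-1}(p)$, it contains every feasible point of (P), since each half-space containing $x+\mathcal C$ then has probability at least $p$.

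Let $r(x,v):=\max\{r\ge0:rv\in x+\mathcal C\}$ and $\Theta(t):=\mathbb P(\chi_m\le e^t)$, so that $\phi=\Theta(\log r)$. The function $\log r(\cdot,v)$ is concave. We define $\nabla_x\phi$ as $\Theta'(\log r)$ times a Borel selection of its supergradients. This is the usual gradient wherever that exists.

**Lemma 5.1.** *Under (15), Assumption 1 and the conditions on $\phi$ and $\varphi$ in Assumption 3 hold with*

$$B=1+2\sqrt m/\sigma,\qquad L=1,\qquad L_1\lesssim m^{5/2}(1+\sigma^{-2}).$$

*Proof.* Differentiating the Gaussian density shows that $\varphi$ is smooth. For a unit vector $e$, its first and second derivatives in direction $e$ are

$$-\mathbb E\big[\langle\zeta,e\rangle\mathbf 1_{x+\mathcal C}\big]\qquad\text{and}\qquad\mathbb E\big[(\langle\zeta,e\rangle^2-1)\mathbf 1_{x+\mathcal C}\big].$$

Both are at most $1/2$ in absolute value. Hence $(\varphi,\nabla\varphi)$ is $1$-Lipschitz and $\|\nabla\varphi\|\le1$.

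Let $\mathcal X'$ be the open $\sigma/2$-neighborhood of $\mathcal X$. For $x\in\mathcal X'$, the set $x+\mathcal C$ contains the ball of radius $\sigma/2$ about the origin. Convexity gives

$$r(x+u,v)\ge(1-2\|u\|/\sigma)\,r(x,v)\qquad(\|u\|<\sigma/2).$$

So the supergradients of $\log r(\cdot,v)$ have norm at most $2/\sigma$ on $\mathcal X'$. The function $\Theta'$ is a multiple of $\exp(mt-e^{2t}/2)$. Stirling's formula gives $0\le\Theta'\le\sqrt m$, and thus $\Theta''=(m-e^{2t})\Theta'\le m^{3/2}$. This proves the bound $B$.

Put $K:=2m^{3/2}/\sigma^2$. Taylor's formula for $\Theta$ and concavity of $\log r$ show that, for $x,x'\in\mathcal X'$,

$$E_v(x,x'):=\phi(x,v)+\langle\nabla_x\phi(x,v),x'-x\rangle+K\|x'-x\|^2-\phi(x',v)\ge0 .$$

Integrate over $v$ and let $x'\to x$. Since $\varphi$ is smooth, we obtain $\int\nabla_x\phi\,d\mu=\nabla\varphi$. It follows that

$$\int E_v(x,x')\,\mu(dv)\le(K+1)\|x'-x\|^2 .$$

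Now let $x,x'\in\mathcal X$ have distance $\delta<\sigma/2$, and obtain $w\in\mathcal X'$ by adding $\delta$ to the $i$-th coordinate of $x'$. Then

$$\delta\big(\partial_i\phi(x,v)-\partial_i\phi(x',v)\big)=E_v(x,w)-E_v(x,x')-E_v(x',w)-2K\langle w-x',x'-x\rangle .$$

Taking absolute values and integrating gives

$$\int|\partial_i\phi(x,v)-\partial_i\phi(x',v)|\,\mu(dv)\le8(K+1)\,\delta .$$

Sum over $i$, subdivide longer segments, and note that $\phi(\cdot,v)$ is $2\sqrt m/\sigma$-Lipschitz. This yields the bound on $L_1$. □

**Corollary 5.1.** *Assume (15), and let $\nabla g_0$ be $L_0$-Lipschitz. With $\varepsilon$ and the parameters as in Corollary 4.1(a), CSG with SRD finds an $\varepsilon$-stationary point of $\Psi$, in mean square, within*

$$\tilde O\Big((L_0+\lambda)\,\Delta\,\lambda^2\,m\,(1+m/\sigma^2)\,\varepsilon^{-4}\Big)$$

*iterations. No smoothness of the boundary of $\mathcal C$ is required.*

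*Proof.* Insert the constants of Lemma 5.1 into Corollary 4.1(a). □

In the model problem (5), condition (15) holds with $\sigma=\sqrt m/2$ for large $m$. For $\lambda=m$, the method with SRD therefore needs a number of evaluations polynomial in $m$ and $1/\varepsilon$, from any starting point. By Section 3, the method without SRD can remain at the nonstationary point $x^\circ$ for $e^{am}$ evaluations.

## 6 Conclusion and outlook

SRD does more for CSG than to make smoothing unnecessary. It moves the integration to a space in which all balls of a given radius have the same measure. There, the samples need not be dense: the weights average the stored values over a bandwidth in the design space, and the errors in the directions cancel. For bounded integrands satisfying Assumption 1, this gives complexity bounds with no exponential dependence on the stochastic dimension.

Three restrictions remain. First, rays tangent to the boundary of the feasible region can make the sampled gradient unbounded. Our results do not cover that case, and we make no claim about the gas network problem of [3]. Second, we treat exact or freshly sampled weights. The empirical weights of [8] define a different estimator, to which neither the positive nor the negative results apply. Third, the factor $D$ comes from a union bound, and we do not know whether it is necessary.
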